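\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dn}{\partial_{\nn}}
\newcommand{\un}{u_{\mathrm N}}
\newcommand{\ud}{u_{\mathrm D}}
\newcommand{\Oad}{\mathcal{O}_{\mathrm{ad}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dive}{\operatorname{div}}

\begin{document}

\title{On the limits of minimizing sequences in the coupled complex boundary method for the exterior Bernoulli problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
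\maketitle

\begin{abstract}
The coupled complex boundary method replaces the exterior Bernoulli problem by the minimization of a cost that vanishes only at solutions. We study what a small value of this cost says about a domain when no uniform regularity bound is imposed. We prove that a smooth boundary is the Hausdorff limit of the boundaries of a minimizing sequence if and only if a problem with a quadratic boundary condition has a nonnegative solution. For every smooth convex core, some of these limits cross the true free boundary, which is impossible for the Kohn--Vogelius cost. Nevertheless, all minimizing sequences are precompact in $L^1$. For a circular core in the plane, we show that the cost bounds the area lying beyond $\pi$ times the true radius, and that no smaller factor works for all core radii. For a spherical core in three dimensions, no universal factor exists. With the Bernoulli constant fixed and the core radius $r$ tending to zero, the optimal radius has exact order $r^{1/3}$, whereas the true radius has order $r^{1/2}$.
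\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a number $\lambda<0$ and a bounded domain $A\subset\RR^d$, $d\in\{2,3\}$, with smooth connected boundary $\Gamma$. We call $A$ the \emph{core}. The exterior Bernoulli problem asks for a bounded domain $B\supset\overline A$, with boundary $\Sigma$, and a function $u$ on $\Omega=B\setminus\overline A$ such that
\begin{equation}\label{eq:bernoulli}
-\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad u=0\ \text{ and }\ \dn u=\lambda\ \text{on }\Sigma .
\end{equation}
A convex core has exactly one classical solution $(\Omega^*,u^*)$. Its outer domain $B^*$ is convex \cite{HS}, and $\Sigma^*=\partial B^*$ is analytic \cite{KN}.

Shape optimization treats \eqref{eq:bernoulli} by minimizing a nonnegative cost whose zeros are the solutions. A standard choice is the Kohn--Vogelius cost
\[
J_{KV}(\Omega)=\frac12\int_\Omega|\nabla(\un-\ud)|^2\,dx ,
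\]
where $\un$ and $\ud$ are harmonic, equal $1$ on $\Gamma$, and satisfy $\dn\un=\lambda$ and $\ud=0$ on $\Sigma$. Rabago \cite{Rabago} proposed to use instead the \emph{coupled complex boundary method} (CCBM) of Cheng et al.\ \cite{Cheng}. One solves
\begin{equation}\label{eq:state}
-\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad \dn u+iu=\lambda\ \text{on }\Sigma
\end{equation}
for $u=u_1+iu_2$, and minimizes
\[
J(\Omega)=\frac12\int_\Omega u_2^2\,dx
\]
over annular domains of class $\mathcal C^{1,1}$. The approach has since been extended to Stokes flow \cite{RN}.

It is shown in \cite{Rabago} that the shape Hessian of $J$ at a solution is compact, and the experiments there compare $J$ favorably with $J_{KV}$ under large deformations. The stability of other formulations has also been studied through the Hessian, by Eppler, Harbrecht and Schneider \cite{EH,EHS} and by Gong and Liu \cite{GL}. Such results are local, while existence theorems such as those in \cite{HKKP} work in classes of domains that are compact by assumption. Neither kind of result locates an arbitrary domain of small cost.

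In this paper we address that question for CCBM. To our knowledge it has not been treated before. We obtain three results.

First, a smooth $\Sigma$ is a Hausdorff limit of boundaries $\Sigma_k$ with $J(\Omega_k)\to0$ if and only if the problem
\begin{equation}\label{eq:riccati}
-\Delta v=0\ \text{in }\Omega,\qquad v=1\ \text{on }\Gamma,\qquad \dn v=\lambda+\frac{v^2}{\lambda}\ \text{on }\Sigma
\end{equation}
has a nonnegative solution (Theorem \ref{thm:class}). For every convex core, some of these limits extend beyond $B^*$ (Corollary \ref{cor:cross}). Limits of minimizing sequences of $J_{KV}$ never do (Proposition \ref{prop:KV}).

Second, every minimizing sequence of $J$ is precompact in $L^1$, and its limits satisfy a trace inequality with constant $|\lambda|$ (Theorem \ref{thm:compact}). No cone condition, perimeter bound or hold-all domain is needed.

Third, we determine how far out the limits can go when $A$ is the ball $D_r=\{|x|<r\}$, so that $B^*=D_R$ for some $R>r$ (Theorem \ref{thm:radius}). In the plane, there is $c=c(r,\lambda)>0$ such that
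\begin{equation}\label{eq:headline}
J(\Omega)\geqslant c\,|\Omega\setminus D_{\pi R}|\qquad\text{for every admissible }\Omega .
\end{equation}
If $\pi$ is replaced by any smaller number, then \eqref{eq:headline} fails for all sufficiently small $r$, even among smooth domains with star-shaped $B$. In three dimensions, for fixed $\lambda$ and $r\to0$, the optimal factor has exact order $(R/r)^{1/3}$. For $J_{KV}$, every factor greater than $1$ works in both dimensions.

Several ideas in the proofs come from earlier work. Oscillations of a boundary multiply a Robin coefficient and can turn it into a Dirichlet condition; see Dancer and Daners \cite{DD} and Arrieta and Bruschi \cite{AB}. Small Dirichlet patches produce an additional Robin term, as shown by Damlamian and Li \cite{DL} following Cioranescu and Murat \cite{CM}. We combine these effects to add a real part to the imaginary coefficient in \eqref{eq:state}. The use of $BV$ bounds on the square of a Robin state, extended by zero, follows Bucur and Giacomini \cite{BG}; see also \cite{BGT}. Our trace inequality is a lower bound on the first Steklov--Dirichlet eigenvalue, for which radial test functions are standard \cite{GPPS}.

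The paper is arranged as follows. Section \ref{sec:setting} fixes the setting and proves the estimate for $J_{KV}$. Section \ref{sec:smooth} characterizes the smooth limits, and Section \ref{sec:compact} treats arbitrary minimizing sequences. Section \ref{sec:radius} proves \eqref{eq:headline}, its three-dimensional counterpart, and their optimality. A homogenization lemma is proved in Appendix \ref{app}.

\section{CCBM without uniform regularity bounds}\label{sec:setting}

\subsection{Formulation and Notations}

Let $\Oad$ be the family of all $\Omega=B\setminus\overline A$, where $B\supset\overline A$ is a bounded Lipschitz domain with connected boundary $\Sigma$. The Lipschitz constants are unrestricted. Our lower bounds hold on all of $\Oad$, and hence on the class used in \cite{Rabago}. A \emph{minimizing sequence} is a sequence in $\Oad$ with $J(\Omega_k)\to0$.

\textbf{Notations.} We put $\mu=-\lambda>0$ and $t_\pm=\max(\pm t,0)$. Smooth means $\mathcal C^\infty$. The space $V(\Omega)$ consists of the $H^1(\Omega)$ functions that vanish on $\Gamma$, real or complex according to context. We write $\mathcal D$ for the real smooth functions with compact support in $\RR^d\setminus\overline A$, and $\partial^*E$ for the reduced boundary of a set $E$ in $\RR^d\setminus\overline A$. Volume and surface elements are omitted from now on.

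It is convenient to replace the state $u$ by
\[
z=\mu+iu=a+ib,\qquad a=\mu-u_2,\qquad b=u_1 .
\]
Then $J(\Omega)=\frac12\int_\Omega(a-\mu)^2$, and \eqref{eq:state} becomes
\begin{equation}\label{eq:weak}
z=\mu+i\ \text{on }\Gamma,\qquad \int_\Omega\nabla z\cdot\nabla\overline\phi+i\int_\Sigma z\overline\phi=0\quad\forall\phi\in V(\Omega).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\Omega\in\Oad$. Then $|z|^2\leqslant\mu^2+1$. For every bounded real $\eta\in V(\Omega)$,
\begin{align}
\int_\Omega\eta|\nabla z|^2+\int_\Omega(a\nabla a+b\nabla b)\cdot\nabla\eta&=0,\label{eq:re}\\
\int_\Sigma\eta|z|^2+\int_\Omega(a\nabla b-b\nabla a)\cdot\nabla\eta&=0.\label{eq:im}
\end{align}
For every real Lipschitz function $\varphi$ vanishing on $\overline A$,
\begin{equation}\label{eq:cacc}
\int_\Omega\varphi^2|\nabla z|^2+\int_\Sigma\varphi^2|z|^2\leqslant6(\mu^2+1)\int_\Omega|\nabla\varphi|^2 .
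\end{equation}
\end{lemma}

\begin{proof}
Let $Z=\sqrt{\mu^2+1}$ and take $\phi=(1-Z/|z|)_+z$ in \eqref{eq:weak}. The real part reads
\[
\int_{\{|z|>Z\}}\Big(1-\frac Z{|z|}\Big)|\nabla z|^2+\frac Z{|z|}\big|\nabla|z|\big|^2=0,
\]
so $(|z|-Z)_+=0$. The choice $\phi=\eta z$ gives \eqref{eq:re} and \eqref{eq:im}. If $I_1,I_2$ are the two integrals on the left of \eqref{eq:cacc}, then $\eta=\varphi^2$ yields $I_1^2+I_2^2\leqslant4I_1W$, where $W=\int_\Omega|z|^2|\nabla\varphi|^2$. Hence $I_1\leqslant4W$ and $I_2\leqslant2W$.
\end{proof}

We also record an energy bound. Suppose that $\zeta\in\mathcal C_c^\infty(B)$ equals $1$ near $\overline A$. Testing \eqref{eq:weak} with $z-(\mu+i)\zeta$ gives
\begin{equation}\label{eq:energy}
\int_\Omega|\nabla z|^2+\int_\Sigma|z|^2\leqslant2(\mu^2+1)\int_{\RR^d}|\nabla\zeta|^2 .
\end{equation}
The same argument applies if both boundary integrals, in \eqref{eq:weak} and \eqref{eq:energy}, carry a nonnegative weight, or if $z$ and $\phi$ are required to vanish on part of $\Sigma$.

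\subsection{Motivations}

The following estimate for the Kohn--Vogelius cost is the standard against which we compare $J$.

\begin{proposition}\label{prop:KV}
Let $A$ be convex and let $\delta=\dist(\cdot,B^*)$. For every $\Omega\in\Oad$,
\begin{equation}\label{eq:KV}
J_{KV}(\Omega)\geqslant2\lambda^2\int_{\Omega\setminus\overline{B^*}}\delta\,\Delta\delta .
\end{equation}
The integrand is positive almost everywhere. If $B^*=D_R$, it equals $(d-1)(1-R/|x|)$.
\end{proposition}

\begin{proof}
Outside $\overline{B^*}$ we have $\Delta\delta=\sum_j\kappa_j/(1+\delta\kappa_j)$, where $\kappa_j\geqslant0$ are the principal curvatures at the nearest point of $\Sigma^*$. Their sum $\kappa$ is analytic and not identically zero, so $\Delta\delta>0$ almost everywhere.

Define $U=u^*$ in $\overline{\Omega^*}$ and $U=-\mu\delta$ outside $B^*$. This function is $\mathcal C^{1,1}$ across $\Sigma^*$. Put $\varphi=(\ud-U)_+\in V(\Omega)$. It vanishes on $\Sigma\cap\overline{B^*}$, while outside $B^*$ we have $\varphi\geqslant\mu\delta$ and $|\nabla U|=\mu$. Therefore
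\begin{equation}\label{eq:KVtest}
\begin{aligned}
\int_\Omega\nabla\ud\cdot\nabla\varphi+\mu\int_\Sigma\varphi
&=\int_\Omega|\nabla\varphi|^2+\int_\Sigma(\dn U+\mu)\varphi-\int_\Omega\varphi\Delta U\\
&\geqslant\int_\Omega|\nabla\varphi|^2+\mu^2\int_{\Omega\setminus\overline{B^*}}\delta\,\Delta\delta .
\end{aligned}
\end{equation}
The left side equals $\int_\Omega\nabla(\ud-\un)\cdot\nabla\varphi$, which is at most $\int_\Omega|\nabla\varphi|^2+\frac12J_{KV}(\Omega)$.
\end{proof}

A formal computation suggests why $J$ behaves differently. On $\Sigma$ we have $\dn a=b$ and $\dn b=-a$. Wherever $a\neq0$, the quotient $v=\mu b/a$ therefore satisfies
\[
\dive(a^2\nabla v)=0\ \text{in }\Omega,\qquad \dn v=-\mu-v^2/\mu\ \text{on }\Sigma .
\]
A small cost makes $a$ nearly constant on most of $\Omega$, which leads to \eqref{eq:riccati}. It gives no evident reason for $v$ to vanish on $\Sigma$. We show next that only the sign of $v$ is constrained.

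\section{Smooth limits of minimizing sequences}\label{sec:smooth}

\subsection{Characterization of the limits}

\begin{definition}
A smooth $\Omega\in\Oad$ is \emph{attainable} if there is a minimizing sequence whose outer boundaries $\Sigma_k$ converge to $\Sigma$ in the Hausdorff distance.
\end{definition}

In this situation $\Omega_k\triangle\Omega$ eventually lies in any given thin tubular neighborhood of $\Sigma$. Indeed, the complement of that neighborhood has two components, and they miss $\Sigma_k$. One contains $A$ and the other is unbounded.

\begin{theorem}\label{thm:class}
For a smooth $\Omega\in\Oad$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega$ is attainable.
\item[(ii)] There is a bounded nonnegative $b\in H^1(\Omega)$ with $b\leqslant1$ on $\Gamma$ and
\begin{equation}\label{eq:sub}
\int_\Omega\nabla b\cdot\nabla\varphi+\int_\Sigma\Big(\mu+\frac{b^2}\mu\Big)\varphi\leqslant0\qquad\text{for all }0\leqslant\varphi\in V(\Omega).
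\end{equation}
\item[(iii)] Problem \eqref{eq:riccati} has a nonnegative solution in $H^1(\Omega)$.
\end{enumerate}
If these conditions hold and $\ee$ is any smooth vector field on $\Sigma$ with $\ee\cdot\nn>0$, one can take $\Sigma_k=\{y+h_k(y)\ee(y):y\in\Sigma\}$, with $h_k$ smooth, nonnegative, and converging uniformly to $0$.
\end{theorem}

In particular, if $y\cdot\nn>0$ on $\Sigma$, the choice $\ee(y)=y$ gives smooth star-shaped domains $B_k$. The construction uses the next lemma, whose proof is in Appendix \ref{app}. When $d=2$, a geodesic disc means an arc.

\begin{lemma}\label{lem:patch}
Let $\Omega\in\Oad$ be smooth and let $0\leqslant\alpha\in L^\infty(\Sigma)$. For small $\varepsilon>0$ there are a finite disjoint union $S_\varepsilon\subset\Sigma$ of closed geodesic discs of radii at most $\varepsilon/4$, and a real $\psi_\varepsilon\in V(\Omega)$ equal to $1$ on $S_\varepsilon$, such that $\psi_\varepsilon\rightharpoonup0$ in $H^1(\Omega)$ as $\varepsilon\to0$, and
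\begin{equation}\label{eq:patch}
\Big|\int_\Omega\nabla\psi_\varepsilon\cdot\nabla\phi+\int_\Sigma\alpha\phi\Big|\leqslant C\sqrt\varepsilon\,\|\nabla\phi\|_{L^2(\Omega)}
\end{equation}
for all $\phi\in H^1(\Omega)$ whose trace vanishes on $S_\varepsilon$. Here $C$ is independent of $\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{(i) implies (ii).} By Lemma \ref{lem:basic}, \eqref{eq:energy} and local compactness, there are a subsequence and a function $z\in H^1(\Omega)$ such that
\[
\one_{\Omega_k}z_k\to\one_\Omega z\ \text{boundedly a.e.},\qquad \one_{\Omega_k}\nabla z_k\rightharpoonup\one_\Omega\nabla z\ \text{in }L^2(\RR^d).
\]
Since $J(\Omega_k)\to0$, we have $z=\mu+ib$, where $b$ is real, bounded, harmonic, and equal to $1$ on $\Gamma$.

Let $0\leqslant\varphi\in\mathcal D$, and let $X$ be a smooth extension of the normal of $\Sigma$ with $|X|\leqslant1$. Then
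\begin{equation}\label{eq:lsc}
\int_{\Sigma_k}\varphi|z_k|^2\geqslant\int_{\Omega_k}\dive(\varphi|z_k|^2X)\longrightarrow\int_\Omega\dive(\varphi|z|^2X)=\int_\Sigma\varphi(\mu^2+b^2).
\end{equation}
Passing to the limit in \eqref{eq:im} gives \eqref{eq:sub} for these $\varphi$, and density gives the general case.

Weak lower semicontinuity in \eqref{eq:re} gives
\[
\int_\Omega\varphi|\nabla b|^2+b\nabla b\cdot\nabla\varphi\leqslant0 .
\]
By uniformly bounded approximation this holds for every bounded $0\leqslant\varphi\in V(\Omega)$. With $\varphi=b_-$ it becomes $2\int_\Omega b_-|\nabla b_-|^2\leqslant0$. Thus $b_-$ is constant, and it vanishes on $\Gamma$. Hence $b\geqslant0$.

\emph{(ii) implies (iii).} Let $v$ minimize the coercive convex functional
\[
\frac12\int_\Omega|\nabla v|^2+\int_\Sigma\Big(\mu v+\frac{v_+^3}{3\mu}\Big)
\]
on $1+V(\Omega)$. Subtract its Euler equation from \eqref{eq:sub} and take $\varphi=(b-v)_+$. Since $b^2\geqslant v_+^2$ on $\{b>v\}$, we get $v\geqslant b\geqslant0$. Thus $v$ solves \eqref{eq:riccati}.

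\emph{(iii) implies (i).} Testing \eqref{eq:riccati} with $(v-1)_+$ shows that $v\leqslant1$. Set $\alpha=v/\mu$ on $\Sigma$. The identity
\[
(\alpha+i)(\mu+iv)=i(\mu+v^2/\mu)
\]
shows that $\widehat z=\mu+iv$ is the unique solution of
\begin{equation}\label{eq:effective}
\widehat z=\mu+i\ \text{on }\Gamma,\qquad\int_\Omega\nabla\widehat z\cdot\nabla\phi+\int_\Sigma(\alpha+i)\widehat z\phi=0\quad\forall\phi\in\mathcal D .
\end{equation}
Its real part is $\mu$. We approximate $\widehat z$ by states of admissible domains in three steps. In each step, \eqref{eq:energy} provides a uniform $H^1$ bound, so it suffices to identify the weak limits.

\underline{Step 1.} Take $S_\varepsilon$ and $\psi_\varepsilon$ from Lemma \ref{lem:patch}. Let $z_\varepsilon$ solve \eqref{eq:weak} with the solution and the test functions constrained to vanish on $S_\varepsilon$. For $\phi\in\mathcal D$, the test function $(1-\psi_\varepsilon)\phi$ gives
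\[
\int_\Omega(1-\psi_\varepsilon)\nabla z_\varepsilon\cdot\nabla\phi-\int_\Omega\nabla\psi_\varepsilon\cdot\nabla(\phi z_\varepsilon)+\int_\Omega z_\varepsilon\nabla\phi\cdot\nabla\psi_\varepsilon+i\int_\Sigma(1-\psi_\varepsilon)z_\varepsilon\phi=0 .
\]
Apply \eqref{eq:patch} to the second term. In the other terms use the compactness of $H^1(\Omega)$ in $L^2(\Omega)$ and of the trace in $L^2(\Sigma)$. Every weak limit solves \eqref{eq:effective}, so $z_\varepsilon\rightharpoonup\widehat z$.

\underline{Step 2.} Fix $\varepsilon$. Choose smooth functions $\chi\geqslant0$ and $\vartheta$ on $\Sigma$ such that $\chi>0$ exactly in the interior of $S_\varepsilon$, and $\vartheta$ is a local coordinate near each disc of $S_\varepsilon$. For $M>0$ define
\[
j_M(y,t)=\big|\nn+tM\chi\big[(\ee\cdot\nabla_\Sigma\vartheta)\nn-(\ee\cdot\nn)\nabla_\Sigma\vartheta\big]\big|,\qquad
m_M(y)=\frac1{2\pi}\int_0^{2\pi}j_M(y,\cos s)\,ds .
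\]
Then $m_M=1$ outside $S_\varepsilon$. The tangential component in $j_M$ shows that $m_M\geqslant cM\chi$, with $c>0$ independent of $M$.

Let $z_{\varepsilon,M}$ solve \eqref{eq:weak} with the weight $m_M$ in the boundary integral. The energy bound gives $\int_\Sigma\chi|z_{\varepsilon,M}|^2\leqslant C/M$, so every weak limit as $M\to\infty$ vanishes on $S_\varepsilon$. For test functions vanishing on $S_\varepsilon$, the weight has no effect. Hence $z_{\varepsilon,M}\rightharpoonup z_\varepsilon$.

\underline{Step 3.} Fix $M$ as well, and put
\[
h_k=\frac Mk\chi\,(1+\sin k\vartheta),\qquad Y_k(y)=y+h_k(y)\ee(y).
\]
For large $k$, $\Sigma_k=Y_k(\Sigma)$ is the outer boundary of a smooth admissible domain $\Omega_k\supset\Omega$, and $|\Omega_k\setminus\Omega|\to0$. We have $\nabla_\Sigma h_k=M\chi\cos(k\vartheta)\nabla_\Sigma\vartheta+O(1/k)$. The surface Jacobian of $Y_k$ is therefore $j_M(y,\cos k\vartheta(y))+O(1/k)$, which converges weakly-$*$ to $m_M$.

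Let $z_k$ be the state of $\Omega_k$. Integration along the segments from $y$ to $Y_k(y)$ gives
\[
\|z_k\circ Y_k-z_k\|_{L^2(\Sigma)}\leqslant Ck^{-1/2}\|\nabla z_k\|_{L^2(\Omega_k)} .
\]
If a subsequence of $z_k|_\Omega$ converges weakly to $z$, it follows that $z_k\circ Y_k\to z$ in $L^2(\Sigma)$. Thus $\int_{\Sigma_k}z_k\phi\to\int_\Sigma m_Mz\phi$ for $\phi\in\mathcal D$. Also $\int_{\Omega_k\setminus\Omega}\nabla z_k\cdot\nabla\phi\to0$. Hence $z=z_{\varepsilon,M}$. Since the $z_k$ are uniformly bounded,
\[
J(\Omega_k)\longrightarrow\frac12\int_\Omega(\operatorname{Re}z_{\varepsilon,M}-\mu)^2 .
\]
Choosing first $\varepsilon$, then $M$, and then $k$, we make both $J(\Omega_k)$ and $\|h_k\|_\infty$ arbitrarily small.
\end{proof}

\subsection{Limits that cross the free boundary}

The choice $b=\ud$ shows that every smooth domain with $|\nabla\ud|\geqslant\mu$ on $\Sigma$ is attainable. These are the subsolutions of Beurling's method \cite{Beurling}. For a convex core they lie inside $B^*$, by \eqref{eq:KVtest}. There are other attainable domains.

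\begin{corollary}\label{cor:cross}
For every convex core and every $\lambda<0$, there are attainable domains $\Omega$, arbitrarily close to $\Omega^*$ in the $\mathcal C^\infty$ topology, with $|\Omega\setminus B^*|>0$. Along the corresponding sequences, $J(\Omega_k)\to0$ and $\liminf J_{KV}(\Omega_k)>0$.
\end{corollary}

\begin{proof}
For a function $f$ on $\Sigma^*$, let $\mathcal Nf$ be the trace on $\Sigma^*$ of the harmonic function in $V(\Omega^*)$ with normal derivative $f$. The maximum principle and Hopf's lemma give $\mathcal N\kappa\geqslant2\eta$ for some $\eta>0$. Since $4>d-1$, the operator $\mathcal N$ is bounded from $L^4(\Sigma^*)$ to $L^\infty(\Sigma^*)$. We may therefore choose a smooth $\chi\geqslant0$ with maximum $1$ and with support so small that $(1+\eta)\|\mathcal N(\kappa\chi)\|_\infty<\eta$. Then $h=-1+(1+\eta)\chi$ is positive somewhere, while
\[
h+\mathcal N(\kappa h)<0\qquad\text{on all of }\Sigma^* .
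\]

Let $\Omega_t$ have outer boundary $\Sigma_t=\{y+th(y)\nn(y)\}$, and let $u_t=\un(\Omega_t)$. After transport to $\Omega^*$, this function solves a linear problem whose coefficients depend smoothly on $t$. By Schauder theory and the implicit function theorem, it depends smoothly on $t$ in $\mathcal C^{2,1/2}(\overline{\Omega^*})$. Its shape derivative $u'\in V(\Omega^*)$ is harmonic and satisfies the usual Neumann formula \cite[Chap.~5]{HP}
\[
\dn u'=\dive_\Sigma(h\nabla_\Sigma u^*)+\lambda\kappa h=-\mu\kappa h .
\]
The material derivative on $\Sigma^*$ is $u'-\mu h$. Hence, uniformly in $y\in\Sigma^*$,
\[
u_t(y+th\nn)=-t\mu\big(h+\mathcal N(\kappa h)\big)+O(t^2).
\]
For small $t>0$, the harmonic function $b=1-(1+t^{3/2})(1-u_t)$ thus satisfies $0<b\leqslant Ct$ on $\Sigma_t$. It equals $1$ on $\Gamma$, and $-\dn b=\mu+\mu t^{3/2}\geqslant\mu+b^2/\mu$ on $\Sigma_t$. Theorem \ref{thm:class} shows that $\Omega_t$ is attainable. It extends beyond $B^*$ where $h>0$. The last assertion follows from \eqref{eq:KV}.
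\end{proof}

\begin{remark}\label{rem:H1}
These limits cannot occur if $\|\nabla u_2\|_{L^2(\Omega_k)}$ also tends to zero. Take $\phi=(1-\zeta)b_k$ in \eqref{eq:weak}, with $\zeta$ as in \eqref{eq:energy}. The real part gives $\int_{\Sigma_k}b_k^2\leqslant C\|\nabla a_k\|_{L^2(\Omega_k)}\to0$. The argument of \eqref{eq:lsc}, applied to $b_k^2$, then gives $b=0$ on $\Sigma$. Thus $b=\ud$, and \eqref{eq:sub} and \eqref{eq:KVtest} force $\Omega\subset B^*$.
\end{remark}

\section{Compactness of arbitrary minimizing sequences}\label{sec:compact}

We now assume nothing about the convergence of the domains. A measurable set $E$ is called a \emph{limit set} if $|\Omega_k\triangle E|\to0$ for some minimizing sequence. Attainable domains are limit sets.

\begin{theorem}\label{thm:compact}
\begin{enumerate}
\item[(a)] Every minimizing sequence has a subsequence converging to a limit set, which may be empty. Up to a null set, each limit set $E$ is bounded. It has locally finite perimeter in $\RR^d\setminus\overline A$, and
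\begin{equation}\label{eq:steklov}
\mu\int_{\partial^*E}\varphi^2\leqslant\int_E|\nabla\varphi|^2
\end{equation}
for every real Lipschitz function $\varphi$ vanishing on $\overline A$.
\item[(b)] Let $F\supset\overline A$ be compact, and suppose that $|E\setminus F|=0$ for every limit set $E$. For every $\varepsilon>0$ there is a constant $C$ such that
\[
|\{x\in\Omega:\dist(x,F)>\varepsilon\}|\leqslant CJ(\Omega)\qquad\text{for all }\Omega\in\Oad .
\]
\end{enumerate}
\end{theorem}

The constant in \eqref{eq:steklov} is optimal, since equality holds for $E=\Omega^*$ and $\varphi=1-u^*$. We first control the volume.

\begin{lemma}\label{lem:volume}
Let $\Omega\in\Oad$, let $F\supset\overline A$ be compact, and put
\[
m(t)=|\{x\in\Omega:\dist(x,F)>t\}|,\qquad\gamma=\frac d{d-1}.
\]
Then $|\Omega|\leqslant C(1+J(\Omega))$, with $C=C(A,\mu)$. If $J(\Omega)\leqslant1$, $t\geqslant0$ and $0<s\leqslant1$, then
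\begin{gather}
m(t+s)\leqslant C_0J(\Omega)+C_0\Big(\frac{m(t)-m(t+s)}{s^2}\Big)^\gamma,\label{eq:vol}\\
m(t)\leqslant c_s\quad\Longrightarrow\quad m(t+s)\leqslant2C_0J(\Omega).\label{eq:clear}
\end{gather}
Here $C_0$ depends only on $d$ and $\mu$, and $c_s>0$ depends only on $d$, $\mu$ and $s$.
\end{lemma}

\begin{proof}
Write $J=J(\Omega)$, $\omega=m(t)-m(t+s)$, and $\varphi=\min\{1,(\dist(\cdot,F)-t)_+/s\}$. Let $\chi$ be continuous, zero on $(-\infty,\mu/4]$, one on $[\mu/2,\infty)$, and affine in between. Then
\[
\chi(a)\leqslant16|z|^2/\mu^2,\qquad|\{x\in\Omega:a<\mu/2\}|\leqslant8J/\mu^2 .
\]
By \eqref{eq:cacc}, the total variation of $\one_\Omega\varphi^2\chi(a)$ in $\RR^d$ is at most
\[
2\int_\Omega|\nabla\varphi|+\frac4\mu\int_{\{a<\mu/2\}}\varphi^2|\nabla a|+\frac{16}{\mu^2}\int_\Sigma\varphi^2|z|^2\leqslant C\Big(\frac\omega{s^2}+\frac{\sqrt{J\omega}}s\Big).
\]
This function equals $1$ at points of $\Omega$ where $\varphi=1$ and $a\geqslant\mu/2$. The Sobolev inequality in $BV(\RR^d)$ therefore gives
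\[
m(t+s)\leqslant\frac{8J}{\mu^2}+C\Big(\frac\omega{s^2}+\frac{\sqrt{J\omega}}s\Big)^\gamma .
\]
For $F=\overline A$, $t=0$ and $s=1$, the number $\omega$ is bounded in terms of $A$. As $\gamma\leqslant2$, we obtain $|\Omega|=m(1)+\omega\leqslant C(1+J)$. For $J\leqslant1$, Young's inequality gives \eqref{eq:vol}.

We prove \eqref{eq:clear} by De Giorgi's iteration. Suppose that $m(t+s)>2C_0J$, and set $m_j=m(t+s-2^{-j}s)$. Then $m_{j+1}>2C_0J$, so \eqref{eq:vol} gives
\[
m_{j+1}\leqslant2C_0\big(4^{j+1}s^{-2}m_j\big)^\gamma .
\]
Since $\gamma>1$, this forces $m_j\to0$ if $m_0\leqslant c_s$ for a suitable $c_s$. That contradicts $m_j\geqslant m(t+s)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Let $(\Omega_k)$ be a minimizing sequence, with states $z_k=a_k+ib_k$. We pass to subsequences without relabeling.

\underline{Step 1: convergence of the domains.} Apply Lemma \ref{lem:volume} with $F=\overline A$, and denote its function by $m_k$. The volumes $|\Omega_k|$ are bounded. For each integer $N$ and each $k$, some integer $0\leqslant t<N$ therefore satisfies $m_k(t)-m_k(t+1)\leqslant C/N$. By \eqref{eq:vol}, we can fix $N$ such that $m_k(N)\leqslant c_1$ for all large $k$. Then \eqref{eq:clear} gives $m_k(N+1)\to0$.

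By Lemma \ref{lem:basic}, $\one_{\Omega_k}|z_k|z_k$ is bounded in $BV_{\mathrm{loc}}(\RR^d\setminus\overline A)$. Since $z\mapsto|z|z$ is a homeomorphism, we may assume that $\one_{\Omega_k}z_k$ converges almost everywhere. We may also assume that $\one_{\Omega_k}(a_k-\mu)\to0$ almost everywhere. It follows that, almost everywhere,
\begin{equation}\label{eq:ae}
\one_{\Omega_k}\to\one_E,\qquad\one_{\Omega_k}z_k\to\one_E(\mu+ib),\qquad|b|\leqslant1,
\end{equation}
for some set $E$ and real function $b$. As $m_k(N+1)\to0$, the set $E$ is essentially bounded and $|\Omega_k\triangle E|\to0$.

\underline{Step 2: convergence of the gradients.} By \eqref{eq:cacc}, we may assume that $\one_{\Omega_k}\nabla b_k\rightharpoonup\xi$ in $L^2_{\mathrm{loc}}(\RR^d\setminus\overline A)$. We claim that, in the same space,
\begin{equation}\label{eq:grada}
\one_{\Omega_k}\nabla a_k\rightharpoonup0 .
\end{equation}
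Fix $0<\varepsilon<\mu/4$, and let $\tau$ be the odd function with $\tau(t)=\min\{t,(2\varepsilon-t)_+\}$ for $t\geqslant0$. For $X\in\mathcal D^d$,
\[
\int_{\Omega_k}\tau'(a_k-\mu)\nabla a_k\cdot X=\int_{\Sigma_k}\tau(a_k-\mu)X\cdot\nn-\int_{\Omega_k}\tau(a_k-\mu)\dive X .
\]
Since $|\tau(a_k-\mu)|\leqslant4\varepsilon|z_k|^2/\mu^2$, the right side is $O(\varepsilon)$ uniformly in $k$, by \eqref{eq:cacc}. On the left, $\tau'(a_k-\mu)=1$ outside a subset of $\Omega_k$ whose measure tends to zero. Letting $k\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:grada}.

\underline{Step 3: a nonlinear multiplier.} Fix $\varepsilon>0$ and put $\theta=1+\varepsilon$. Let $h$ be a positive nondecreasing $\mathcal C^1$ function on $[-\mu^2,1]$ such that
\[
h(s)=\frac1{\theta\,(\theta-\sqrt{s+\varepsilon^2}\,)}\qquad\text{for }0\leqslant s\leqslant1 .
\]
For $|t|\leqslant1$, set $f(t)=\theta^{-1}+th(t^2)$ and $\beta=\sqrt{t^2+\varepsilon^2}<\theta$. Since $\beta\geqslant|t|$ and $\beta\geqslant\varepsilon$,
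\[
|f(t)|=\frac{|\theta-\beta+t|}{\theta(\theta-\beta)}\leqslant\frac1{\theta-\beta},\qquad
f'(t)=\frac{\theta-\varepsilon^2/\beta}{\theta(\theta-\beta)^2}\geqslant\frac1{\theta(\theta-\beta)^2}.
\]
Thus $f'>0$ and $f^2\leqslant\theta f'$.

Let $\varphi\in\mathcal D$, and write $h_k=h(|z_k|^2-\mu^2)$ and $h_k'=h'(|z_k|^2-\mu^2)$. Add \eqref{eq:re} with $\eta=\varphi^2h_k$ to $(\mu\theta)^{-1}$ times \eqref{eq:im} with $\eta=\varphi^2$. The result is
\begin{align*}
\frac1{\mu\theta}\int_{\Sigma_k}\varphi^2|z_k|^2
={}&-\int_{\Omega_k}\varphi^2\Big(h_k|\nabla z_k|^2+2h_k'\,|a_k\nabla a_k+b_k\nabla b_k|^2\Big)\\
&-2\int_{\Omega_k}\varphi\nabla\varphi\cdot\Big(h_k(a_k\nabla a_k+b_k\nabla b_k)+\frac{a_k\nabla b_k-b_k\nabla a_k}{\mu\theta}\Big).
\end{align*}
All coefficients of the gradients, extended by zero, converge boundedly almost everywhere by \eqref{eq:ae}. By Step 2, the second integral tends to $\int_E\varphi f(b)\,\xi\cdot\nabla\varphi$. By weak lower semicontinuity, the lower limit of the first is at least
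\[
\int_E\varphi^2\big(h(b^2)+2b^2h'(b^2)\big)|\xi|^2=\int_E\varphi^2f'(b)|\xi|^2 .
\]
Completing the square in $\varphi\xi$, we find
\[
\limsup_{k\to\infty}\frac1{\mu\theta}\int_{\Sigma_k}\varphi^2|z_k|^2\leqslant\int_E\frac{f(b)^2}{f'(b)}|\nabla\varphi|^2\leqslant\theta\int_E|\nabla\varphi|^2 .
\]

\underline{Step 4: the trace inequality.} Let $X$ be a smooth vector field with $|X|\leqslant1$. By \eqref{eq:ae}, \eqref{eq:grada} and Step 3 with $\theta\downarrow1$,
\[
\mu^2\int_E\dive(\varphi^2X)=\lim_{k\to\infty}\int_{\Omega_k}\dive(a_k^2\varphi^2X)\leqslant\limsup_{k\to\infty}\int_{\Sigma_k}\varphi^2|z_k|^2\leqslant\mu\int_E|\nabla\varphi|^2 .
\]
Taking the supremum over $X$ proves that the perimeter is locally finite and that \eqref{eq:steklov} holds for $\varphi\in\mathcal D$. By mollification, it holds for Lipschitz functions with compact support in $\RR^d\setminus\overline A$. As $E$ is bounded, the general case follows by applying it to $(|\varphi|-\varepsilon)_+$ and letting $\varepsilon\downarrow0$. This proves (a).

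\underline{Step 5: proof of (b).} We may assume that $\varepsilon\leqslant1$. If the assertion fails, there are domains with $m_k(\varepsilon)>kJ(\Omega_k)$, where $m_k$ is now defined using $F$. The bound $|\Omega_k|\leqslant C(1+J(\Omega_k))$ forces $J(\Omega_k)\to0$. By (a) and the hypothesis, $m_k(0)\to0$ along a subsequence. Then \eqref{eq:clear} gives $m_k(\varepsilon)\leqslant2C_0J(\Omega_k)$ for large $k$ in this subsequence, a contradiction.
\end{proof}

\section{Sharp lower bounds for the cost}\label{sec:radius}

For the core $D_r$, the solution of \eqref{eq:bernoulli} has $B^*=D_R$, where $R>r$ is determined by
\begin{equation}\label{eq:R}
\mu R\log(R/r)=1\quad(d=2),\qquad\qquad\mu R(R-r)=r\quad(d=3).
\end{equation}
For a general core, define
\[
\Rad=\inf\big\{t>0:\ \text{there is $C$ with }|\Omega\setminus D_t|\leqslant CJ(\Omega)\text{ for all }\Omega\in\Oad\big\}.
\]
When $A=D_r$, Proposition \ref{prop:KV} shows that the corresponding radius for $J_{KV}$ is exactly $R$.

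\begin{theorem}\label{thm:radius}
Let $r>0$ and $\lambda=-\mu<0$, and let $R$ be given by \eqref{eq:R}.
\begin{enumerate}
\item[(a)] For every core $A\subset D_r$,
\[
\Rad<\pi R\quad(d=2),\qquad\qquad\Rad\leqslant2r+13\Big(\frac r{\mu^2}\Big)^{1/3}\quad(d=3).
\]
\item[(b)] Let $A=D_r$. Then $\Rad>R$. For fixed $\lambda$,
\[
\lim_{r\to0}\frac{\Rad}R=\pi\quad(d=2),\qquad\qquad\Rad\geqslant\frac1{11}\Big(\frac r{(\mu+1/\mu)^2}\Big)^{1/3}\ \text{for all small $r$}\quad(d=3).
\]
\end{enumerate}
Both parts remain true if, for $A=D_r$, the class $\Oad$ is restricted to smooth domains with $B$ star-shaped about the origin.
\end{theorem}

The lower bounds in (b) come from attainable domains. Below those radii, the exterior volume therefore need not even tend to zero with $J$. In three dimensions $R\sim(r/\mu)^{1/2}$ as $r\to0$, so $\Rad/R$ has exact order $(R/r)^{1/3}$.

\subsection{Confinement of the limit sets}

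\begin{proof}[Proof of Theorem \ref{thm:radius}(a)]
By Theorem \ref{thm:compact}(b), it suffices to bound the limit sets uniformly. Let $E$ be one of them and choose any direction as the $x_1$-axis. We bound $L=\operatorname*{ess\,sup}_Ex_1$, and may assume that $L>r$.

For $t>r$, let $E_t\subset\RR^{d-1}$ be the slice of $E$ at $x_1=t$, let $P(E_t)$ be its perimeter, and put $p(t)=\mathcal H^{d-1}(\partial^*E\cap\{x_1>t\})$. Since $E$ is bounded, $p(t)=0$ implies $t\geqslant L$. The slicing theorem for sets of finite perimeter \cite[Chap.~18]{Maggi} gives
\begin{equation}\label{eq:slice}
\int_r^\infty g(t)P(E_t)\,dt\leqslant\int_{\partial^*E\cap\{x_1>r\}}g(x_1)\qquad\text{for Borel functions }g\geqslant0 .
\end{equation}
For a measurable set $I\subset(r,t)$, the choice $\varphi(x)=|I\cap(-\infty,x_1)|$ in \eqref{eq:steklov} gives
\begin{equation}\label{eq:I}
\mu|I|^2p(t)\leqslant\int_I|E_s|\,ds .
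\end{equation}

\emph{The case $d=2$.} By \eqref{eq:I}, $|E_t|>0$ for almost every $t\in(r,L)$. Hence $P(E_t)\geqslant2$ for these $t$.

Write $T=\log(R/r)=1/(\mu R)$ and $\rho=|x|/R$. The Lipschitz field $(\log\rho)_+\,x/|x|^2$ has divergence $|x|^{-2}\one_{\{\rho>1\}}$. The Gauss--Green theorem therefore yields
\[
\int_{E\setminus D_r}\frac1{|x|^2}\leqslant2\pi T+\frac1R\int_{\partial^*E}\frac{(\log\rho)_+}\rho .
\]
Taking $\varphi=(\log(|x|/r))_+=(T+\log\rho)_+$ in \eqref{eq:steklov}, we obtain
\begin{equation}\label{eq:weighted}
\frac1R\int_{\partial^*E}\Big[\frac{(T+\log\rho)_+^2}T-\frac{(\log\rho)_+}\rho\Big]\leqslant2\pi T .
\end{equation}
By convexity of $t\mapsto t_+^2$, the bracket is at least
\[
w(\rho)=T+2\log\rho-\frac{(\log\rho)_+}\rho .
\]
The function $w$ is increasing, because $w'(\rho)=(2\rho-1+\log\rho)/\rho^2$ for $\rho>1$. It is negative on $(0,r/R]$ and positive on $[1,\infty)$. Since the bracket is nonnegative for $\rho\leqslant1$, it is at least $w_+(\rho)$ everywhere. Using $\rho\geqslant x_1/R$ and \eqref{eq:slice} in \eqref{eq:weighted}, we conclude that
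\[
\int_0^{L/R}w\,d\rho\leqslant\int_{r/R}^{L/R}w_+\,d\rho\leqslant\pi T .
\]
On the other hand, $1.14<\log\pi<1.15$ gives
\[
\int_0^\pi w\,d\rho=\pi T+2\pi(\log\pi-1)-\tfrac12(\log\pi)^2>\pi T+0.2 .
\]
Choose $\theta_0\in(1,\pi)$, depending only on $T$, such that $\int_0^{\theta_0}w>\pi T$. Then $L<\theta_0R$. This holds in every direction and for every limit set, so $\Rad\leqslant\theta_0R<\pi R$.

\emph{The case $d=3$.} The function $\varphi=(1-r/|x|)_+$ has Dirichlet integral $4\pi r$ and is at least $1/2$ on $\{x_1>2r\}$. Thus \eqref{eq:steklov} gives $p(2r)\leqslant p_0:=16\pi r/\mu$.

By \eqref{eq:slice} and the planar isoperimetric inequality, $\int_t^\infty2\sqrt{\pi|E_\tau|}\,d\tau\leqslant p(t)$. For $s>0$, the set
\[
I=\{\tau\in(t,t+s):\ \pi|E_\tau|\leqslant p(t)^2/s^2\}
\]
consequently has measure at least $s/2$. Applying \eqref{eq:I} at $t+s$ gives
\[
p(t+s)\leqslant\frac{2\,p(t)^2}{\pi\mu s^3}.
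\]
Set $t_0=2r$ and $t_{j+1}=t_j+2^{-j}(256r/\mu^2)^{1/3}$. By induction, $p(t_j)\leqslant8^{-j}p_0$. Hence
\[
L\leqslant2r+2(256r/\mu^2)^{1/3}<2r+13(r/\mu^2)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Examples showing optimality}

For a small round core, a fixed rescaled shape is attainable if its boundary measure is smaller than that of the true solution, and is not attainable if it is larger. This explains the factor $\pi$: a thin loop as long as the circle $\partial D_R$ can reach almost to the distance $\pi R$.

\begin{proposition}\label{prop:small}
Fix $\lambda$ and let $A=D_r$. Let $K\ni0$ be a bounded domain with smooth connected boundary, and put $P=\mathcal H^{d-1}(\partial K)$ and $P_1=\mathcal H^{d-1}(\partial D_1)$. For all sufficiently small $r$, the domain $RK\setminus\overline A$ is attainable if $P<P_1$, and is not a limit set if $P>P_1$.
\end{proposition}

\begin{proof}
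As $r\to0$, both $R$ and $r/R$ tend to zero. Let $\Phi(|x|)$ be the fundamental solution of $-\Delta$. The radial solution is
\[
u^*(x)=\mu RP_1\big(\Phi(|x|/R)-\Phi(1)\big),
\]
so $\mu RP_1\Phi(r/R)=1+O(R)$.

Suppose that $P<P_1$, and fix $1<\tau<P_1/P$. Since $\int_{\partial K}\dn\Phi=-1$, there is a harmonic function $H$ on $K$, smooth up to the boundary, such that $N=P\Phi+H$ satisfies $\dn N=-1$ on $\partial K$. Adding a constant, we may assume that $N\geqslant0$. Put $b(x)=\tau\mu RN(x/R)$. On $\Gamma$ we have $b=\tau P/P_1+O(R)$. On $\Sigma=R\,\partial K$ we have $b=O(R)$ and $-\dn b=\tau\mu$. Condition (ii) of Theorem \ref{thm:class} therefore holds for small $r$.

Conversely, let $\varphi$ equal $0$ on $A$, $1-u^*$ on $\Omega^*$, and $1$ outside $D_R$. Then $\varphi=1+O(R)$ on $R\,\partial K$, and $\int_{\RR^d}|\nabla\varphi|^2=\mu P_1R^{d-1}$. Thus \eqref{eq:steklov} requires $(1+O(R))P\leqslant P_1$.
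\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}(b)]
If $\Omega$ is attainable, then $\Rad\geqslant\max_\Sigma|x|$. Hence Corollary \ref{cor:cross} gives $\Rad>R$.

\emph{The case $d=2$.} Given $0<t<\pi$, there is a thin ellipse $K$ of perimeter less than $2\pi$ containing both $0$ and $(t,0)$. Proposition \ref{prop:small} gives $\Rad\geqslant tR$ for all small $r$. Together with (a), this proves that $\Rad/R\to\pi$.

\emph{The case $d=3$.} Write $x=(x_1,x')$ and set
\[
q=\mu+\frac1\mu,\qquad L=\frac1{11}\Big(\frac r{q^2}\Big)^{1/3},\qquad\ell=8qL^2,\qquad B=\Big\{\frac{x_1^2}{L^2}+\frac{|x'|^2}{\ell^2}<1\Big\}.
\]
Since $\ell$ has order $r^{2/3}$, for small $r$ we have $r<\ell<L/3$ and $r\geqslant54q\ell^2$. On $\Omega=B\setminus\overline{D_r}$ consider
\[
b_1=\frac12+\frac r2\Big(\frac1{|x|}-\frac1{2\ell}\Big),\qquad b_2=\frac q{2\ell}\Big(2(2L-|x_1|)^2-|x'|^2\Big).
\]
The function $b_1$ is harmonic and at most $1$. We have $0\leqslant b_2\leqslant\frac12$, and $b_2$ is harmonic away from the section $\{x_1=0\}\cap\overline B$, which lies in $\overline{D_\ell}$.

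On $\Sigma$, put $\nu=(x_1^2/L^4+|x'|^2/\ell^4)^{1/2}\leqslant1/\ell$. Then $\nn=\nu^{-1}(x_1/L^2,x'/\ell^2)$ and $x\cdot\nn\geqslant\ell$. It follows that
\begin{align*}
-\dn b_1&=\frac{r\,x\cdot\nn}{2|x|^3}\geqslant\frac r{54\ell^2}\geqslant q&&\text{if }|x|\leqslant3\ell,\\
-\dn b_2&=\frac q{2\ell\nu}\Big(\frac{4(2L-|x_1|)|x_1|}{L^2}+\frac{2|x'|^2}{\ell^2}\Big)\geqslant q&&\text{if }x_1\neq0 .
\end{align*}
For $|x|\leqslant2\ell$ we have $b_1\geqslant\frac12\geqslant b_2$. At points of $\overline B$ with $|x|=3\ell$ we have $b_2>b_1$, because
\[
\frac12-b_2\leqslant\frac q{2\ell}(24L\ell+\ell^2)<13qL<\frac{1331}{96}\,qL=\frac r{12\ell}=\frac12-b_1 .
\]
Define $b=\max(b_1,b_2)$ for $|x|\leqslant3\ell$, and $b=b_2$ elsewhere. Then $b$ is Lipschitz, $0\leqslant b\leqslant1$, and $b=b_1$ near the section where $b_2$ is not harmonic. The maximum of two weak subsolutions is a weak subsolution. Thus $\Delta b\geqslant0$ in $\Omega$ and $-\dn b\geqslant q\geqslant\mu+b^2/\mu$ on $\Sigma$, in the sense of \eqref{eq:sub}. By Theorem \ref{thm:class}, $\Omega$ is attainable, so $\Rad\geqslant L$.

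All the attainable domains used in this proof satisfy $x\cdot\nn>0$ on $\Sigma$. By the last assertion of Theorem \ref{thm:class}, their minimizing sequences can be chosen smooth and star-shaped.
\end{proof}

\begin{remark}
The first power of $J$ in these estimates is optimal. Let $A=D_r$ and $t>R$, and take any ball $G$ outside $\overline{D_t}$. Form $\Omega_k$ by joining $G$ to $\Omega^*$ with a straight radial tube of radius $1/k$. By \eqref{eq:energy}, the states have weak limits on $\Omega^*\cup G$. These satisfy \eqref{eq:weak} for all test functions in $\mathcal D$ vanishing near the axis of the tube. Such functions are dense, since the two junction points have zero capacity. The limit is therefore $\mu+iu^*$ on $\Omega^*$ and $0$ on $G$. Hence $J(\Omega_k)\to\mu^2|G|/2$, while $|\Omega_k\setminus D_t|\to|G|$.
\end{remark}

\section{Conclusions and Future Works}

The costs $J$ and $J_{KV}$ have the same zeros, but their minimizing sequences have different limits. For CCBM, the smooth Hausdorff limits are exactly the domains on which \eqref{eq:riccati} has a nonnegative solution. For every smooth convex core, some of them cross the true free boundary. For round cores, the largest possible ratio of limit radius to true radius has supremum $\pi$ in the plane and is unbounded in space.

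These results concern the continuous functional. The sequences we construct have no uniform regularity bound, and we do not claim that a particular descent algorithm produces them. Three questions remain open here: the description of all nonsmooth limit sets, the exact constant in the three-dimensional law $r^{1/3}$, and whether the cost $\|u_2\|_{H^1(\Omega)}^2$ suggested by Remark \ref{rem:H1} obeys a global estimate like \eqref{eq:KV}.

\appendix
\section{Proof of Lemma \ref{lem:patch}}\label{app}

We use the oscillating test function method of \cite{CM,DL}. Constants are independent of $\varepsilon$.

\underline{Step 1: the model cell.} Let $H_\varepsilon=\{|\xi|<\varepsilon,\ \xi_d>0\}$, let $T_\varepsilon$ be the spherical part of its boundary, and let $F_\rho=\{|\xi|\leqslant\rho,\ \xi_d=0\}$. For $0<\rho\leqslant\varepsilon/4$, let $\psi$ minimize $\int_{H_\varepsilon}|\nabla\psi|^2$ subject to $\psi=1$ on $F_\rho$ and $\psi=0$ on $T_\varepsilon$. Denote the minimum by $\gamma$.

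Radial changes of variables show that $\gamma$ is continuous in $\rho$. It tends to zero with $\rho$, since points have zero capacity. By scaling, it equals $c\varepsilon^{d-2}$ at $\rho=\varepsilon/4$, with $c>0$. Thus it takes every value in $(0,c\varepsilon^{d-2}]$.

Put $g=-\partial_{|\xi|}\psi$ on $T_\varepsilon$. The Euler equation and integration by parts near $T_\varepsilon$ give
\begin{equation}\label{eq:cell}
\int_{H_\varepsilon}\nabla\psi\cdot\nabla\phi=-\int_{T_\varepsilon}g\phi\qquad\text{if }\phi\in H^1(H_\varepsilon)\text{ vanishes on }F_\rho .
\end{equation}
The choice $\phi=1-\psi$ shows that $\int_{T_\varepsilon}g=\gamma$. The even reflection of $\psi$ is positive and harmonic in $\{\varepsilon/4<|\xi|<\varepsilon\}$. Harnack's inequality on $\{|\xi|=\varepsilon/2\}$ and comparison with radial harmonic functions give $\max g\leqslant C\min g$. Hence $0\leqslant g\leqslant C\gamma\varepsilon^{1-d}$.

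\underline{Step 2: placement of the cells.} Choose a maximal set of points $y_l\in\Sigma$ with mutual geodesic distances at least $2\varepsilon$, and let $Q_l$ be their Voronoi cells. Each $Q_l$ lies within distance $2\varepsilon$ of $y_l$, so $\gamma_l:=\int_{Q_l}\alpha\leqslant C\varepsilon^{d-1}$.

Consider the charts $X_l(\xi',\xi_d)=y-\xi_d\nn(y)$, where $y=\exp_{y_l}\xi'$. Their metric tensors are $I+O(\varepsilon)$ on $H_{2\varepsilon}$, uniformly in $l$. The sets $X_l(H_\varepsilon)$ are disjoint. The sets $X_l(H_{2\varepsilon})$ have bounded overlap and lie in a layer of volume $O(\varepsilon)$.

Discard the indices with $\gamma_l=0$. For the others, take the model function $\psi_l$ with energy $\gamma_l$, radius $\rho_l$ and flux density $g_l$. Then $g_l\leqslant C$. Define $S_\varepsilon=\bigcup_lX_l(F_{\rho_l})$. Put $\psi_\varepsilon=\psi_l\circ X_l^{-1}$ on $X_l(H_\varepsilon)$, and $\psi_\varepsilon=0$ elsewhere. We have $0\leqslant\psi_\varepsilon\leqslant1$ and
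\[
\int_\Omega|\nabla\psi_\varepsilon|^2\leqslant C\sum_l\gamma_l=C\int_\Sigma\alpha .
\]
The support has volume $O(\varepsilon)$, so $\psi_\varepsilon\rightharpoonup0$ in $H^1(\Omega)$.

\underline{Step 3: the estimate.} Let $\phi\in H^1(\Omega)$ vanish on $S_\varepsilon$, and put $\phi_l=\phi\circ X_l$. By \eqref{eq:cell} and the estimate on the metrics,
\[
\Big|\int_\Omega\nabla\psi_\varepsilon\cdot\nabla\phi+\sum_l\int_{T_\varepsilon}g_l\phi_l\Big|\leqslant C\varepsilon\|\nabla\phi\|_{L^2(\Omega)} .
\]
The densities $g_l$ on $T_\varepsilon$ and $\alpha$ on $Q_l$ are uniformly bounded and have the same total mass. We may therefore subtract the mean of $\phi_l$ over $H_{2\varepsilon}$ and apply the scale-invariant $L^1$ trace and Poincar\'e inequalities. This gives
\[
\Big|\int_{T_\varepsilon}g_l\phi_l-\int_{Q_l}\alpha\phi\Big|\leqslant C\int_{X_l(H_{2\varepsilon})}|\nabla\phi| .
\]
Summing over $l$ and applying the Cauchy--Schwarz inequality on the layer proves \eqref{eq:patch}.\qed

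\begin{thebibliography}{99}

\bibitem{AB} J.~M. Arrieta and S.~M. Bruschi, Rapidly varying boundaries in equations with nonlinear boundary conditions. The case of a Lipschitz deformation, \emph{Math. Models Methods Appl. Sci.} 17 (2007).

\bibitem{Beurling} A. Beurling, On free-boundary problems for the Laplace equation, in \emph{Seminars on Analytic Functions I}, Institute for Advanced Study, Princeton, 1957.

\bibitem{BG} D. Bucur and A. Giacomini, A variational approach to the isoperimetric inequality for the Robin eigenvalue problem, \emph{Arch. Ration. Mech. Anal.} 198 (2010).

\bibitem{BGT} D. Bucur, A. Giacomini and P. Trebeschi, The Robin--Laplacian problem on varying domains, \emph{Calc. Var. Partial Differential Equations} 55 (2016).

\bibitem{Cheng} X. Cheng, R. Gong, W. Han and X. Zheng, A novel coupled complex boundary method for solving inverse source problems, \emph{Inverse Problems} 30 (2014), 055002.

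\bibitem{CM} D. Cioranescu and F. Murat, A strange term coming from nowhere, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997 (French original, 1982).

\bibitem{DL} A. Damlamian and T.-T. Li, Boundary homogenization for elliptic problems, \emph{J. Math. Pures Appl.} 66 (1987).

\bibitem{DD} E.~N. Dancer and D. Daners, Domain perturbation for elliptic equations subject to Robin boundary conditions, \emph{J. Differential Equations} 138 (1997).

\bibitem{EH} K. Eppler and H. Harbrecht, On a Kohn--Vogelius like formulation of free boundary problems, \emph{Comput. Optim. Appl.} 52 (2012).

\bibitem{EHS} K. Eppler, H. Harbrecht and R. Schneider, On convergence in elliptic shape optimization, \emph{SIAM J. Control Optim.} 46 (2007).

\bibitem{GPPS} N. Gavitone, G. Paoli, G. Piscitelli and R. Sannipoli, An isoperimetric inequality for the first Steklov--Dirichlet Laplacian eigenvalue of convex sets with a spherical hole, arXiv:2103.05980.

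\bibitem{GL} W. Gong and L. Liu, On the well-posedness of tracking Dirichlet data for Bernoulli free boundary problems, arXiv:2305.03060.

\bibitem{HKKP} J. Haslinger, T. Kozubek, K. Kunisch and G. Peichl, Shape optimization and fictitious domain approach for solving free boundary problems of Bernoulli type, \emph{Comput. Optim. Appl.} 26 (2003).

\bibitem{HP} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization}, European Mathematical Society, 2018.

\bibitem{HS} A. Henrot and H. Shahgholian, Existence of classical solutions to a free boundary problem for the $p$-Laplace operator: (I) the exterior convex case, \emph{J. Reine Angew. Math.} 521 (2000).

\bibitem{KN} D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} 4 (1977).

\bibitem{Maggi} F. Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.

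\bibitem{Rabago} J.~F.~T. Rabago, On the new coupled complex boundary method in shape optimization framework for solving stationary free boundary problems, arXiv:2205.12620.

\bibitem{RN} J.~F.~T. Rabago and H. Notsu, Numerical solution to a free boundary problem for the Stokes equation using the coupled complex boundary method in shape optimization settings, arXiv:2302.11828.

\end{thebibliography}

\end{document}
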